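# GAP FUNCTIONS OF MONOTONE VARIATIONAL INEQUALITIES CAN REQUIRE EXPONENTIALLY MANY QUERIES TO MINIMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gap function of a smooth monotone variational inequality has no stationary points other than the equilibria. We show that minimizing it can nevertheless be exponentially harder than solving the inequality. Consider normalized smooth costs on the $\ell_1$ ball of $R^n$, strongly monotone with modulus $\varepsilon=n^{-\Theta(n)}$. Suppose that a query returns the gap, all its derivatives, the solutions of the linear subproblem, and the cost vector to a fixed relative precision in norm. Then every randomized algorithm needs $2^{n-3}$ queries to reach gap $\varepsilon$, whereas $O(n^2\log n)$ exact cost vectors suffice. The same exponential bound holds, for ill-conditioned costs and high accuracy, when the algorithm observes only a smooth nondegenerate merit function, such as the regularized gap, D-gap or Fischer–Burmeister function.

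Key words: variational inequalities, gap function, merit functions, oracle complexity, traffic assignment

## INTRODUCTION

An equilibrium problem with asymmetric costs has no potential to minimize. Marcotte [19] proposed to minimize instead the gap function, studied earlier by Hearn [11]. He proved that under monotonicity it has a feasible descent direction at every point that is not an equilibrium, and gave a descent algorithm with a sublinear rate. He also showed that the gap need not be quasiconvex. The approach has since produced many equivalent optimization problems: see Fukushima [7], Peng [21], Fischer [6], and the book of Facchinei and Pang [5].

These equivalences concern minimizers and stationary points. We ask whether they also preserve tractability. From exact costs, cutting planes solve a strongly monotone problem with a number of evaluations polynomial in the dimension and in the logarithms of the accuracy and the conditioning (Lüthi [18]). The same is true when one minimizes the potential of a symmetric problem. Some nonconvex classes are also polynomially solvable, notably the star-convex functions (Lee and Valiant [17]). One could therefore hope that a better descent method would make gap minimization polynomial.

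We prove that no such method exists. For the gap function, the lower bound is established on the $\ell_1$ ball, and hence for traffic assignment on parallel links. It remains valid if the algorithm also receives the cost vector to any fixed relative precision in norm. A second theorem treats every merit function of the form $\phi(x,F(x))$ that is smooth and nondegenerate at an interior point of the feasible set. A third treats convex programs in which only the large components of the gradient are observed. All three bound the number of queries, allow unlimited computation, and use instances that are ill-conditioned in the Euclidean norm.

Known lower bounds for monotone problems, such as [20, 23], give the algorithm the exact cost mapping. Because of cutting planes, they cannot be superpolynomial in the dimension and the number of digits. Hard instances are known for local search, fixed points and stationary points [1, 12, 13, 16], but these are not constructed as merit functions of monotone mappings. Best-response queries in finite games are studied in [8], and recent convergence results for methods driven by the linear subproblem are in [10, 14]. We know of no earlier superpolynomial lower bound for minimizing a merit function of a monotone problem.

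Our construction forces an inner problem to be solved again whenever an outer variable moves. This recursive principle is familiar from Klee and Minty [15] and from the lower bounds of Etessami et al. [4] and Blanchard [2]. The work here is to realize it with smooth strongly monotone costs, and to prevent the merit function from disclosing the outer variables.

The sections treat, in order:

1. The information model and the statements of the theorems.
2. The upper bounds that monotonicity provides.
3. A search problem that requires exponentially many queries.
4. Its embedding into variational inequalities.
5. The consequences for descent algorithms and traffic assignment.

## 1. FORMULATION OF THE PROBLEM

Let $\Phi\subset R^n$ be closed and convex. A point $x\in\Phi$ is an equilibrium for the cost mapping $F$ if $(x-y)^TF(x)\le0$ for all $y\in\Phi$. We say that $F$ has modulus $\mu$ if

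$$(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2\qquad\text{for all }x,y .$$

It is monotone if it has modulus $0$. Unmarked norms are Euclidean norms or the associated operator norms. For compact $\Phi$ the gap function is

$$g(x)=\max_{y\in\Phi}\,(x-y)^TF(x).$$

Our basic polytope is $\Phi_n=\{x:\|x\|_1\le1\}$, with vertices $\pm e_k$. Writing $h_u(x)=(x-u)^TF(x)$ for a vertex $u$, we have

$$g(x)=\max_u h_u(x)=x^TF(x)+\|F(x)\|_\infty . \tag{1.1}$$

**Definition 1.1.** A $C^\infty$ mapping $F$ is *$\varepsilon$-admissible* if it has modulus $\varepsilon$ and if $\|F\|$, $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $1$ on $\Phi_n$.

Two functions have the same *germ* at $x$ if they agree on some neighbourhood of $x$. The germ of a smooth function determines all its derivatives at $x$.

**Definition 1.2.** Let $0<\theta\le1$. At $x\in\Phi_n$, the *$\theta$-cost oracle* returns every index $k$ such that $|F_k(x)|\ge\theta\|F(x)\|_\infty$, together with the germ of $F_k$ at $x$. The *$\theta$-gap oracle* returns in addition the germ of the total cost $x^TF(x)$.

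By (1.1), the $1$-gap oracle already gives the germ of $g$, all vertices $u$ that solve the linear subproblem $\min_u u^TF(x)$, and the germs of their pieces $h_u$. Setting the unreported components to zero gives a vector $\tilde F$ with

$$\|\tilde F-F(x)\|_\infty\le\theta\|F(x)\|_\infty . \tag{1.2}$$

Algorithms may be adaptive and randomized. We count queries in the worst case, and the returned point counts as a query. In the statements below, $C$ is a sufficiently large absolute constant.

**Theorem 1.1.** Let $d,\ell\ge1$ be integers, $n=d\ell+1$, and $0<\varepsilon\le\theta^{Cn}n^{-C\ell}$. Suppose that an algorithm using the $\theta$-gap oracle finds, for every $\varepsilon$-admissible $F$ and with probability at least $1/2$, a point of $\Phi_n$ with gap at most $\varepsilon$. Then it makes at least $(d+1)^\ell/4$ queries.

**Corollary 1.1.** For the task of theorem 1.1:

i) If $n\ge2$ and $\varepsilon=(\theta/n)^{Cn}$, at least $2^{n-3}$ queries are needed.

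ii) There is an absolute constant $c>0$ with the following property. For $\theta=1$ and every sufficiently small $\varepsilon$, at least $\varepsilon^{-c}$ queries are needed in some dimension $n\le\log^2(1/\varepsilon)$.

*Proof.* For i), take $d=1$. For ii), take $d=\ell$, where $\ell$ is the largest integer with $\ell^{3C\ell}\le1/\varepsilon$. Then $n=\ell^2+1\le\ell^3$, so the theorem applies, and $n\le\log^2(1/\varepsilon)$. By maximality, $(\ell+1)^\ell>\varepsilon^{-1/(6C)}$. □

We now turn to smooth merit functions $x\mapsto\phi(x,F(x))$.

**Definition 1.3.** Let $K\ge2$, and suppose that $\Phi$ contains the ball of radius $1/K$ about $\bar x$. The function $\phi$ is *$K$-regular* at $\bar x$ if there is a $C^\infty$ mapping $P(x,q)$, defined for $\|x-\bar x\|\le1/K$ and $\|q\|\le1/K$, such that

$$P(x,0)=0,\qquad \phi(x,P(x,q))=\|q\|^2,$$

and such that $\|\nabla P\|$, $\|\nabla^2P\|$ and $\|\nabla_qP(\bar x,0)^{-1}\|$ are at most $K$.

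This is the conclusion of the Morse lemma. Suppose that $\phi\ge0$ is $C^\infty$ near $(\bar x,0)$, that $\phi(x,0)=0$, and that $\nabla_p^2\phi(\bar x,0)$ is positive definite. Taylor's formula gives $\phi(x,p)=p^TS(x,p)p$ with $S$ smooth and positive definite. Inverting $q=S(x,p)^{1/2}p$ shows that $\phi$ is $K$-regular for some $K$.

**Example 1.1.** The regularized gap [7] is given by

$$\phi(x,p)=\max_{y\in\Phi}\Big\{(x-y)^Tp-\frac\alpha2\|x-y\|^2\Big\}.$$

It equals $\|p\|^2/(2\alpha)$ whenever $x-p/\alpha\in\Phi$, so $P$ is a multiple of $q$. The same holds for the D-gap [21], which is a difference of two regularized gaps, and for the squared projection residual.

For the Fischer–Burmeister function $\sum_i\big(\sqrt{x_i^2+p_i^2}-x_i-p_i\big)^2$ on the orthant, take $\bar x=(1,\dots,1)$ and

$$P_i(x,q)=\frac{q_i(2x_i-q_i)}{2(x_i-q_i)} .$$

In these examples $K$ depends only on the regularization parameters and on the distance from $\bar x$ to the boundary.

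**Theorem 1.2.** Let $n\ge2$, let $\phi$ be $K$-regular at $\bar x$, and put $M=K^Cn^{Cn}$. Consider the $C^\infty$ mappings $F:R^n\to R^n$ that have modulus $1/M$, satisfy $\|\nabla F\|,\|\nabla^2F\|\le M$, and vanish at a point $x^*$ within $1/K$ of $\bar x$. Suppose that an algorithm queries only germs of $\phi(x,F(x))$ and finds, for every such $F$ and with probability at least $1/2$, a point within $1/M$ of $x^*$. Then it makes at least $2^{n-3}$ queries.

**Theorem 1.3.** Let $d,\ell,n,\theta,\varepsilon$ be as in theorem 1.1. For the $\theta$-cost oracle, the bound $(d+1)^\ell/4$ holds on $\Phi_{n-1}$ even if the $\varepsilon$-admissible mapping $F$ is required to be a gradient.

## 2. PROPERTIES OF THE GAP FUNCTION

This section gives the upper bounds with which the theorems should be compared. The first lemma is a finite-step form of Marcotte's descent property [19, proposition 2.1]. Its proof uses a contracted feasible set, as in [3].

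**Lemma 2.1.** Let $F$ be continuous and monotone on a compact convex set $\Phi$. For $x\in\Phi$ and $0<\gamma\le1$ there is $u\in\Phi$ such that

$$g(x+\gamma(u-x))\le(1-\gamma)g(x).$$

*Proof.* Let $x'=x+\gamma(u-x)$ be an equilibrium of $F$ on $x+\gamma(\Phi-x)$. Then $u$ minimizes $y^TF(x')$ over $\Phi$. By monotonicity,

$$g(x')=(1-\gamma)(x-u)^TF(x')\le(1-\gamma)(x-u)^TF(x)\le(1-\gamma)g(x).\qquad\square$$

**Proposition 2.1.** Let $F$ be $\varepsilon$-admissible, with $\varepsilon\le1/2$. A point of $\Phi_n$ with gap at most $\varepsilon$ can be found deterministically with either

i) $O(n\log(1/\varepsilon))$ exact values of $F$, or

ii) $O(n\varepsilon^{-1}\log(1/\varepsilon))$ queries to the $1$-gap oracle.

*Proof.* We use the method of centres of gravity. Starting from $\Phi_n$, take the centroid $x^i$ of the remaining set and retain the points $y$ with $(y-x^i)^Tp^i\le0$. Each cut multiplies the volume by at most $1-1/e$ [9]. Hence, for any $z\in\Phi_n$, some point of $z+\eta(\Phi_n-z)$ is removed within $O(n\log(1/\eta))$ cuts. For the cut that removes it,

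$$(x^i-z)^Tp^i\le2\eta\|p^i\|. \tag{2.1}$$

If some $p^i$ is zero, we stop, and (2.1) holds trivially.

For i), take $p^i=F(x^i)$ and let $z$ be the equilibrium. Then $\varepsilon\|x^i-z\|^2\le2\eta$. Since $g$ is $3$-Lipschitz, it suffices to take $\eta=\varepsilon^3/18$ and to return the point of least gap.

For ii), note that $\|\nabla^2h_u\|\le4$ and $g\le2$. Given $x$, the function $y\mapsto g(y)+2\|y-x\|^2$ is therefore convex on $\Phi_n$. The oracle supplies its values, and subgradients of norm at most $11$. By lemma 2.1 with $\gamma=g(x)/16$, its minimum is at most $g(x)-g(x)^2/32$. By (2.1), it can be minimized to within $\varepsilon^2/64$ in $O(n\log(1/\varepsilon))$ queries.

While $g(x)>\varepsilon$, this yields a point of gap at most $g(x)-g(x)^2/64$. Thus $1/g$ increases by at least $1/64$ at each step, and $O(1/\varepsilon)$ steps suffice. □

In the dimensions of corollary 1.1 ii), gap minimization therefore takes $\varepsilon^{-\Theta(1)}$ queries, while $O(\log^3(1/\varepsilon))$ exact cost vectors suffice. The argument for i), applied to the ball about $\bar x$, also solves the problem of theorem 1.2 with $O(n\log M)$ values of $F$.

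## 3. A NESTED SEARCH PROBLEM

Put $m=d\ell=n-1$ and $b=b_0n^2$, where $b_0$ is a large absolute constant. Multiplicative constants in $O(\cdot)$ do not depend on $b_0$; constants in exponents may.

Divide $\{1,\dots,m\}$ into $\ell$ consecutive blocks of size $d$. For an index $k$ in block $t$, set

$$\tau_k=b^{-5(\ell+1-t)},\qquad\delta_k=b\tau_k,\qquad\beta_k=b^2\tau_k,\qquad\rho_k=b^4\tau_k .$$

In particular $\delta_k\le b^{-4}$ and $\beta_k\le b^{-3}$. We shall give coordinate $k$ a random target $c_k(x)$ that depends only on later blocks.

**Clipping.** Fix an odd $C^\infty$ function $\kappa$ with $0\le\kappa'\le1$, equal to the identity on $[0,2]$ and constant on $[3,\infty)$. Define $\pi_t:R^m\to R^m$ by

$$\pi_t(x)_k=\begin{cases}\delta_k\,\kappa(x_k/\delta_k)&\text{if $k$ lies in block $t$ or a later block,}\\0&\text{otherwise.}\end{cases}$$

Thus $\pi_{\ell+1}=0$.

**Cubes.** We use the standard covering by shifted grids. Consider the open cubes $Q=a+(0,1)^m$ with

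$$a\in Z^m+\frac in(1,\dots,1),\qquad 0\le i<n .$$

Choose a $C^\infty$ function $\psi:R\to[0,1]$ with compact support in $(0,1)$, equal to $1$ on $[\frac1{2n},1-\frac1{2n}]$, and with $|\psi^{(j)}|=O(n^j)$ for $j\le3$. Put $\psi_Q(y)=\prod_k\psi(y_k-a_k)$.

A point $y$ belongs to at most $n$ cubes, and $\psi_Q(y)=1$ for at least one of them. Indeed, each of its $n-1$ coordinates is at distance less than $1/(2n)$ from at most one of the $n$ sets $Z+i/n$.

**Targets.** Let the variables $U_{k,Q}$ be independent and uniform on $[-1,1]$. For $k$ in block $t$, define

$$c_k(x)=\frac{\delta_k}{n}\sum_QU_{k,Q}\,\psi_Q\big(\pi_{t+1}(x)/\rho_k\big).$$

The first partial derivatives of $c_k$ are $O(n\delta_k/\rho_k)$. The second partial derivatives are $O(n^2\delta_k/\rho_k^2)$, since $\delta_i\ge\rho_k$ for $i$ in a later block. For $b_0$ large, and for every value of the random variables, it follows that

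$$|c_k|\le\delta_k,\qquad\|\nabla c_k\|\le b^{-2},\qquad\beta_k\|\nabla^2c_k\|\le b^{-2}, \tag{3.1}$$

$$|c_k(x)-c_k(y)|\le\|\pi_{t+1}(x)-\pi_{t+1}(y)\|_\infty . \tag{3.2}$$

All derivatives of $c_k$ of order at most three are bounded by $n^{O(\ell)}$.

**Definition 3.1.** The index $k$ is *solved* at $x$ if $|x_k-c_k(x)|\le\tau_k$. It is *visible* at $x$ if all smaller indices are solved there. The point $x$ is *winning* if all $m$ indices are solved.

For each index $k$ visible at $x$, say in block $t$, the *search oracle* returns the variables $U_{k,Q}$ of the cubes containing $\pi_{t+1}(x)/\rho_k$.

If $j$ is the first unsolved index at $x$, the answer determines $j$ and the germs of $c_1,\dots,c_j$. The oracle can disclose these in order, deciding from the disclosed values alone whether to continue. Consequently, at every stage, the undisclosed variables remain independent and uniform conditionally on the past.

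**Proposition 3.1.** An algorithm making at most $\nu$ queries to the search oracle queries a winning point with probability at most $2\nu(d+1)^{-\ell}$.

*Proof.* Put $D_t(x,y)=\|\pi_t(x)-\pi_t(y)\|_\infty$, so that $D_{t+1}\le D_t$. For $1\le t\le\ell+1$, let $X_t$ be the set of queries at which all indices of the blocks before $t$ are solved. Call a set *$t$-separated* if its pairwise $D_t$-distances exceed $b^{-5(\ell+1-t)}$, and let $N_t$ be the largest size of a $t$-separated subset of $X_t$.

Then $N_1\le\nu$, and $N_{\ell+1}$ is the indicator of a winning query. We compare $N_t$ with $N_{t+1}$. Fix $t\le\ell$ and write $\tau,\delta,\rho$ for the scales of block $t$.

For $k$ in this block, put $s_k(x)=\pi_t(x)_k-c_k(x)$. The index $k$ is solved exactly when $|s_k|\le\tau$: clipping has no effect if $|x_k|\le2\delta$, and otherwise both conditions fail. By (3.2),

$$|s_k(x)-s_k(y)|\le2D_t(x,y). \tag{3.3}$$

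**a. First visits seldom hit the target.**

Call a query *$k$-fresh* if $k$ is visible there and no earlier query at which $k$ was visible lies within $D_{t+1}$-distance $\rho$. Call it *$k$-lucky* if it is $k$-fresh and $|s_k|\le3\tau$ there.

At a $k$-fresh query, none of the variables that determine $c_k$ has been disclosed before. One of them has coefficient $\delta/n$. Just before their disclosure, the conditional density of $c_k$ is therefore at most $n/(2\delta)$. The query is $k$-lucky with conditional probability at most $3n/b$.

The $k$-fresh queries form a $t$-separated subset of $X_t$, so there are at most $N_t$ of them. Let $L_t$ count the pairs formed by an index $k$ of block $t$ and a $k$-lucky query. Summing the conditional probabilities gives

$$E\,L_t\le\frac{3nd}{b}\,E\,N_t . \tag{3.4}$$

**b. We have $N_t\ge(d+1)N_{t+1}-L_t$.**

Choose a largest $(t+1)$-separated subset of $X_{t+1}$. For each of its points $x$, put

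$$B(x)=\{y\in X_t: D_{t+1}(x,y)\le2d\rho\}.$$

The centres are more than $b\rho$ apart, so distinct sets $B(x)$ are more than $(b-4d)\rho>\tau$ apart. Let $L(x)$ count the lucky pairs whose query lies in $B(x)$. It suffices to find in $B(x)$ a $t$-separated set of size at least $d+1-L(x)$.

For each $k$ in block $t$, start at $x$, where $k$ is visible. As long as the current query is not $k$-fresh, pass to an earlier query within $D_{t+1}$-distance $\rho$ at which $k$ is visible. This chain lies in $X_t$ and ends at a $k$-fresh query $y^k$.

Suppose first that some chain leaves $B(x)$. Along it, $D_{t+1}(x,\cdot)$ takes a value in each interval $((2i-1)\rho,2i\rho]$, $1\le i\le d$. The corresponding queries, together with $x$, form a $t$-separated set of size $d+1$.

Otherwise all the $y^k$ lie in $B(x)$. If $y^k$ is not $k$-lucky, then $|s_k(y^k)|>3\tau$. On the other hand, $|s_k|\le\tau$ at $x$ and at every $y^{k'}$ with $k'>k$. By (3.3), the point $x$ and those $y^k$ that are not $k$-lucky are distinct and form a $t$-separated set. Its size is at least $d+1-L(x)$.

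**c. Conclusion.**

Combining (3.4) with part b gives

$$(d+1)\,E\,N_{t+1}\le\Big(1+\frac{3nd}b\Big)E\,N_t .$$

Iterating over $t$, and using $(1+3nd/b)^\ell\le e^{3n^2/b}\le2$, proves the proposition. □

## 4. COMPLEXITY ANALYSIS

For each theorem we construct a random mapping in the stated class, together with a fixed affine map from its queries to those of the search problem. We then verify two properties:

- At a point that is not winning, the search oracle determines the answer given to the algorithm.
- Every point of the required accuracy is winning.

The algorithm can then be simulated with the search oracle up to its first winning query. If it succeeds with probability $1/2$, proposition 3.1 gives $\nu\ge(d+1)^\ell/4$.

We call a function *known* if it does not depend on the variables $U_{k,Q}$. On $R^n$, the targets and definition 3.1 refer to the first $m$ coordinates.

### 4.1. A strongly monotone mapping

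Fix an odd $C^\infty$ function $\sigma$ with $0\le\sigma'\le2$, equal to the identity on $[0,1/2]$ and to $1$ on $[1,\infty)$. Fix a $C^\infty$ function $\zeta:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x\in R^n$ and $k\le m$, put

$$\zeta_k(x)=\zeta\big(\|x\|-2(m-k)\big),\qquad z_k(x)=\frac{x_k-\zeta_k(x)c_k(x)}{\tau_k},$$

$$r_k(x)=x_k+\beta_k\,\sigma(z_k(x)),\qquad r_n(x)=x_n .$$

Let $\bar r$ be the known mapping obtained by replacing every $c_k$ by zero.

**Lemma 4.1.**

i) The mapping $r$ has modulus $3/4$, and $\|\nabla r_k\|,\|\nabla\bar r_k\|\le3b^2$.

ii) For $k\le m$, we have $r_k=\bar r_k$ wherever $|x_k|\ge2\delta_k$ or $\|x\|\ge2m$.

iii) For $k\le m$, we have $|r_k|\ge\beta_k|\sigma(z_k)|-\delta_k$. If $|x_k|\le2\delta_k$, then $|r_k|$ and $|\bar r_k|$ are at most $\beta_k+2\delta_k$.

iv) If $j$ is the first unsolved index at $x$, then either $|z_j(x)|>1$, or $r_k=\bar r_k$ near $x$ for all $k>j$.

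v) If $x$ is not winning, then either $|z_k(x)|>1$ for some $k$, or $|x_n|\ge1/2$.

*Proof.* Let $p_k=\nabla(\zeta_kc_k)$ and $\lambda_k=b^2\sigma'(z_k)$. By (3.1), $\|p_k\|\le2b^{-2}$. We have $\nabla r_k=e_k+\lambda_k(e_k-p_k)$, which gives the gradient bound. For every vector $v$,

$$v^T\nabla r\,v=\|v\|^2+\sum_{k\le m}\lambda_kv_k(v_k-p_k^Tv)\ge\|v\|^2-\frac14\sum_{k\le m}\lambda_k(p_k^Tv)^2\ge\Big(1-\frac{2n}{b^2}\Big)\|v\|^2 .$$

This proves i).

If $|x_k|\ge2\delta_k$, then $\sigma(z_k)=\operatorname{sign}x_k$ whatever the target. If $\|x\|\ge2m$, all the $\zeta_k$ vanish. This proves ii).

For iii), observe that $z_k\ge0$ implies $x_k\ge-\delta_k$, and that $z_k\le0$ implies $x_k\le\delta_k$. The upper bounds are immediate.

For iv), suppose that $|z_j(x)|\le1$. Since $j$ is unsolved, $\zeta_j(x)\ne1$, and so $\|x\|>2(m-j)+1$. Then $\zeta_k$ vanishes near $x$ for $j<k\le m$.

For v), suppose that all $|z_k(x)|\le1$. The preceding argument gives $\|x\|>1$. Since $|x_k|\le2\delta_k$ for every $k\le m$, we obtain $|x_n|\ge1/2$. □

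### 4.2. Proof of theorem 1.1

**a. The total cost.**

The total cost of $r$ would disclose the targets. We use the last coordinate to cancel this dependence. Put

$$\omega(x)=\sum_{k\le m}x_k\big(r_k(x)-\bar r_k(x)\big).$$

By lemma 4.1, $\omega$ vanishes for $\|x\|\ge2m$, and its $k$-th term vanishes for $|x_k|\ge2\delta_k$. Since $|r_k-\bar r_k|\le2\beta_k$, it follows that

$$|\omega|\le4nb^{-7},\qquad\|\nabla\omega\|\le14nb^{-2}.$$

Define

$$H_k=r_k\quad(k\le m),\qquad H_n=x_n-\frac{\omega(x)}{x_n+3n},$$

where the quotient is zero outside the support of $\omega$. On that support $x_n+3n\ge n$. Hence $H$ is $C^\infty$ and has modulus $1/2$. With $o=-3n\,e_n$, we have the identity

$$(x-o)^TH(x)=(x-o)^T\bar r(x). \tag{4.1}$$

**b. The scaling.**

For $k\le m$, set

$$a_k=b\Big(\frac{1+1/n}{\theta}\Big)^{n-k},\qquad w_k=\frac{a_k}{\beta_k},$$

and set $w_n=6n$. Since $(1+1/n)(1-2/b)>1+4/b$, every $j\le m$ satisfies

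$$\theta a_j(1-2/b)>b,\qquad\theta a_j(1-2/b)>a_k(1+4/b)\quad\text{for }j<k\le m. \tag{4.2}$$

Let $W=\operatorname{diag}(w_1,\dots,w_n)$. To $y\in R^n$ associate $x=o+Wy$, and define

$$F(y)=WH(o+Wy).$$

All $w_k\ge1$, so $F$ has modulus $1/2$. By (4.1), the total cost $y^TF(y)$ is known.

**c. The oracle.**

Suppose that $x$ is not winning, and let $j$ be its first unsolved index. The search oracle gives the germs of $F_1,\dots,F_j$. In the second alternative of lemma 4.1 iv), it also gives the germ of $\omega$, and hence that of the whole of $F$.

In the first alternative, $|F_j(y)|\ge a_j(1-1/b)$. Each later component falls into one of four cases:

- If $j<k\le m$ and $|x_k|>2\delta_k$, then $F_k$ is known near $y$.
- If $j<k\le m$ and $|x_k|\le2\delta_k$, then $|F_k(y)|\le a_k(1+2/b)<\theta|F_j(y)|$.
- If $\|x\|>2m$, then $F_n$ is known near $y$.
- If $\|x\|\le2m$, then $|F_n(y)|\le12n^2<\theta|F_j(y)|$.

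The strict inequalities follow from (4.2), and the applicable cases are determined by $x$ alone. A component satisfying one of these inequalities is not reported and does not affect $\|F(y)\|_\infty$. The search oracle therefore determines the answer of the $\theta$-gap oracle.

**d. The accuracy.**

By lemma 4.1 iii) and v), if $x$ is not winning then

$$\|F(y)\|_\infty\ge\min\{b/2,\ 12n/5\}>4 .$$

Being continuous and strongly monotone on $R^n$, the mapping $H$ has a zero $x^*$. There all $|z_k|\le1$, so $|x_k^*|\le2\delta_k$ for $k\le m$. Also $|x_n^*|<1/2$. The zero $y^*=W^{-1}(x^*-o)$ of $F$ therefore satisfies $\|y^*\|_1\le3/4$.

Thus $y^*\pm e_k/4\in\Phi_n$ for every $k$. By monotonicity, for $y\in\Phi_n$,

$$g(y)\ge(y-y^*)^TF(y)+\tfrac14\|F(y)\|_\infty\ge\tfrac14\|F(y)\|_\infty .$$

Hence $g(y)\le1$ implies that $x$ is winning.

Finally, all $w_k$ and $1/\tau_k$ are bounded by $\theta^{-n}n^{O(\ell)}$. On $\Phi_n$, the mapping $F$ and its first two derivatives are therefore bounded by a known number $M_0=\theta^{-O(n)}n^{O(\ell)}$. For $\varepsilon\le1/(2M_0)$, the mapping $F/M_0$ is $\varepsilon$-admissible, and its points of gap at most $\varepsilon$ are winning. □

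### 4.3. Proof of theorem 1.2

Take $d=1$ and $\ell=m$. A sum of squares, unlike a maximum, depends on its small terms. We shall make the first unsolved component compensate exactly for the later ones.

**Lemma 4.2.** There are a known diagonal matrix $W$, with diagonal entries between $1$ and $n^{O(n)}$, and a random $C^\infty$ mapping $H:R^n\to R^n$ such that:

i) $H$ has modulus $1/2$ and equals $\bar r$ for $\|x\|\ge2m$. Moreover $\|H(0)\|$, $\|\nabla H\|$ and $\|\nabla^2H\|$ are at most $n^{O(n)}$.

ii) If $x$ is not winning, the search oracle determines the germ of $\|WH\|^2$ at $x$, and $\|WH(x)\|\ge1/2$.

iii) The zero of $H$ has norm at most $1$.

*Proof.* This time put $a_k=b^{2(m-k)}$ and $w_k=a_k/\beta_k$ for $k\le m$, and $w_n=1$. Fix a $C^\infty$ function $\chi:R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Set $E_n=0$ and, for $k=m,\dots,1$,

$$\Delta_k=w_k^2(r_k^2-\bar r_k^2),\qquad E_k=\Delta_k+(1-\chi(z_k))E_{k+1},\qquad v_k=\frac{\chi(z_k)E_{k+1}}{w_k^2}.$$

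Lemma 4.1 gives $|\Delta_k|\le2a_k^2$ and $\|\nabla\Delta_k\|=O(a_k^2/\tau_k)$. Also $\|\nabla z_k\|\le2/\tau_k$. Both $a_k^2$ and $a_k^2/\tau_k$ decrease geometrically in $k$. Summing the recursion therefore gives

$$|E_k|\le4a_k^2,\qquad\|\nabla E_k\|=O(a_k^2/\tau_k).$$

Consequently,

$$|v_k|\le4\beta_k^2b^{-4},\qquad\|\nabla v_k\|=O(\beta_kb^{-2}). \tag{4.3}$$

Define $H_n=x_n$ and, for $k\le m$,

$$H_k=\begin{cases}r_k&\text{where }|z_k|<1/2,\\ \operatorname{sign}(r_k)\sqrt{r_k^2-v_k}&\text{where }|z_k|>1/4.\end{cases}$$

The two formulas agree on the overlap, where $v_k=0$. In the second region $|r_k|\ge\beta_k/5$ by lemma 4.1 iii), so $H_k$ is smooth. There (4.3) gives $r_k/H_k=1+O(b^{-4})$, and

$$\nabla H_k=\frac{r_k\nabla r_k-\frac12\nabla v_k}{H_k}=\nabla r_k+O(b^{-2}).$$

Hence $\|\nabla H-\nabla r\|\le1/4$, and $H$ has modulus $1/2$. For $\|x\|\ge2m$ all $\Delta_k$ vanish, so $H=\bar r$.

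For the remaining bounds in i), write

$$E_k=\sum_{i=k}^m\Delta_i\prod_{k\le j<i}(1-\chi(z_j)).$$

The factors in each product lie in $[0,1]$, and each $\Delta_i$ is supported where $r_i$ and $\bar r_i$ are bounded. The first two derivatives of $E_k$ are thus at most $n^{O(n)}$. The same follows for $H_k$, since $|r_k|\ge\beta_k/5$ wherever the square root is used.

For ii), the definitions give $w_k^2H_k^2=w_k^2\bar r_k^2+E_k-E_{k+1}$. Summing over $k$,

$$\|WH\|^2=\|W\bar r\|^2+E_1 . \tag{4.4}$$

Let $j$ be the first unsolved index at $x$. By lemma 4.1 iv), either $\chi(z_j)=1$ near $x$, or $E_{j+1}=0$ near $x$. In both cases $E_j=\Delta_j$ near $x$. The germ of $E_1$, and hence of (4.4), depends only on the germs of $c_1,\dots,c_j$.

If $|z_k|>1$, then

$$w_k^2H_k^2\ge a_k^2\big((1-1/b)^2-4b^{-4}\big)\ge1/4 .$$

Together with lemma 4.1 v), this completes ii). It also shows that at the zero of $H$ all $|z_k|\le1$. There $|x_k|\le2\delta_k$ for $k\le m$ and $x_n=0$, which proves iii). □

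We now transfer the lemma to a general $\phi$. Translate so that $\bar x=0$, and put

$$G(y)=WH(Wy).$$

This mapping has modulus $1/2$ and is known for $\|y\|>2n$. Choose a known number $\Lambda=Kn^{O(n)}$, at least $nK$, that bounds $\|G(0)\|$, $\|\nabla G\|$ and $\|\nabla^2G\|$.

Let $A=\nabla_qP(0,0)$ and $R(x,q)=P(x,q)-Aq$. Since $P(x,0)=0$, both $R$ and its first derivative vanish at the origin. For a small $\eta>0$, put $\varrho=3nK\eta$ and define

$$q(x)=\eta\,G(A^Tx/\eta),\qquad F(x)=Aq(x)+\zeta(\|x\|/\varrho)\,R(x,q(x)). \tag{4.5}$$

The second term is taken to be zero for $\|x\|\ge2\varrho$.

The first term of $F$ has Jacobian $A\nabla G\,A^T$, and so has modulus $1/(2K^2)$. For $\|x\|\le2\varrho$ we have $\|(x,q(x))\|\le\Lambda^{O(1)}\eta$. Taylor's formula then gives

$$\|R(x,q(x))\|\le\Lambda^{O(1)}\eta^2,\qquad\|(\nabla R)(x,q(x))\|\le\Lambda^{O(1)}\eta .$$

Since $\|\nabla q\|\le K\Lambda$ and the cutoff has gradient $O(1/\varrho)$, the Jacobian of the second term has norm at most $\Lambda^{O(1)}\eta$.

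Take $\eta=\Lambda^{-C_1}$ with $C_1$ a large absolute constant. Then $P$ is evaluated only within its domain, $F$ has modulus $1/(4K^2)$, and the first two derivatives of $F$ are bounded by $\Lambda^{O(1)}$.

Associate to $x$ the search query $WA^Tx/\eta$. For $\|x\|>2nK\eta$, the mapping $F$ is known. For $\|x\|<\varrho$, we have $F(x)=P(x,q(x))$, and hence

$$\phi(x,F(x))=\eta^2\,\big\|WH(WA^Tx/\eta)\big\|^2 .$$

These two open regions cover $R^n$. By lemma 4.2 ii), the search oracle determines the germ of the merit function at every point that is not winning.

By lemma 4.2 iii), $q$ vanishes at a point $x^*$ with $\|x^*\|\le K\eta$. There $F(x^*)=P(x^*,0)=0$. If $\|x-x^*\|<\eta/(2K\Lambda)$, then $\|G(A^Tx/\eta)\|<1/2$, so the associated search query is winning.

All requirements of the theorem are thus met with $M=K^Cn^{Cn}$. Proposition 3.1 gives the bound $2^m/4=2^{n-3}$. □

### 4.4. Proof of theorem 1.3

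Work in $R^m$ without cutoffs, so that now $z_k=(x_k-c_k(x))/\tau_k$. Let $\Sigma$ be a primitive of $\sigma$, and put

$$f(x)=\frac12\|x\|^2+\sum_k\beta_k\tau_k\,\Sigma(z_k(x)).$$

By (3.1),

$$\nabla^2f=I+\sum_kb^2\sigma'(z_k)(e_k-\nabla c_k)(e_k-\nabla c_k)^T-\sum_k\beta_k\sigma(z_k)\nabla^2c_k\ \succeq\ \tfrac12I .$$

The partial derivatives are

$$\partial_kf=x_k+\beta_k\sigma(z_k)-\sum_i\beta_i\sigma(z_i)\,\partial_kc_i .$$

Only indices $i$ in blocks before that of $k$ contribute to the last sum. This sum is at most $\delta_k$ in absolute value. Because of the clipping, it vanishes when $|x_k|\ge3\delta_k$. We obtain three facts:

- If $|x_k|>3\delta_k$, then $\partial_kf=x_k+\beta_k\operatorname{sign}x_k$ near $x$, which is known.
- If $|x_k|\le3\delta_k$, then $|\partial_kf|\le\beta_k+4\delta_k$.
- If $k$ is unsolved, then $|\partial_kf|\ge\beta_k-2\delta_k$.

Take $a_k$ and $w_k$, $k\le m$, as in section 4.2. Let $F$ be the gradient of $y\mapsto f(Wy)$, and put $x=Wy$.

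If $j$ is the first unsolved index at $x$, the search oracle determines the germs of $F_1,\dots,F_j$. By the three facts and (4.2), each later component is either known near $y$ or smaller in absolute value than $\theta|F_j(y)|$. Thus the answer of the $\theta$-cost oracle is determined.

The first two facts also give $y^TF(y)=x^T\nabla f(x)\ge-1$. At a point that is not winning, (1.1) therefore gives

$$g(y)\ge a_j(1-2/b)-1>1 .$$

Normalizing $F$ as in section 4.2 completes the proof. □

## 5. PRACTICAL CONSIDERATIONS

i) **Descent algorithms.** Theorem 1.1 applies to subgradient, bundle and higher-order methods for minimizing $g$, with any memory and any stepsize rule, provided that the evaluations made in line searches are counted. It also applies to fictitious play and to Frank–Wolfe steps whose lengths are chosen from this information.

The model includes Marcotte's algorithm 2 [19] when its trial-step parameter satisfies $\alpha\le1/16$. A vertex $\pm e_k$ generated at a trial point then has $|F_k(x)|\ge\frac12\|F(x)\|_\infty$ at the current point, because the two points are at most $4\alpha\|F(x)\|_\infty$ apart. The entries of the direction-finding matrix are

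$$(u^j-x)^T\nabla F(x)(u^i-x)=-h_{u^i}(x)-(u^i-x)^T\nabla h_{u^j}(x),$$

and are supplied by the $\frac12$-gap oracle.

ii) **Traffic assignment.** Route one unit of demand over $2n$ parallel links with flows $\xi_k^+$ and $\xi_k^-$. Put $x=\xi^+-\xi^-$ and give the links the costs $2\pm F_k(x)$, where $F$ is admissible. These costs are positive, smooth and monotone, though not strictly monotone in the link flows.

The total travel cost is $2+x^TF(x)$, the shortest path cost is $2-\|F(x)\|_\infty$, and their difference is $g(x)$. Corollary 1.1 therefore holds for any assignment method that observes only the shortest paths, their costs and the total cost, even with all their derivatives. By theorem 1.3, the exponential bound holds for symmetric costs if the total cost is withheld.

iii) **Precision of the costs.** By (1.2), theorem 1.3 also applies to convex minimization from gradients with relative error, an error model treated by Polyak [22], when function values are unavailable. Even for $\theta=2^{-n}$, exponentially many gradients are needed at an accuracy and modulus $\varepsilon$ with $\log(1/\varepsilon)=O(n^2)$.

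iv) **Limits of the results.** The bounds do not apply to methods that use the exact cost vector, such as Newton methods that employ a merit function only for the line search. Nor do they exclude fast gap descent for affine or well-conditioned costs.

We leave two questions open. The first is the exact exponent between corollary 1.1 ii) and proposition 2.1 ii). The second is whether theorem 1.1, in which the total cost is observed, remains true for gradient mappings.
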